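\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Falg}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}

\title{Asymptotic normality at almost every slope\\ for up-and-down designs with decreasing steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the step size of the Bruceton `up-and-down' design is allowed to decrease, one obtains a Robbins--Monro design. The inputs then cluster at a single quantile, and the average Fisher information tends to a singular matrix. We ask for which response curves the usual confidence limits are nevertheless correct. For logistic and probit regression, and for every step sequence which decreases to zero no faster than harmonically, we prove that the studentised maximum likelihood estimator is asymptotically normal at almost every slope. The information need not converge under any deterministic normalisation. The result holds with only one logarithm to spare. The exceptional slopes always have Hausdorff measure zero for the gauge $r(\log 1/r)^p$ with $p<1$, but for suitable steps of order $1/i$ they are residual in an interval and have infinite measure for every $p>1$. Both statements rest on an explicit necessary and sufficient condition for normality at a given slope.
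\end{abstract}

\section{Introduction}
Suppose that binary outcomes $Y_1,Y_2,\ldots$ are recorded at inputs $X_1,X_2,\ldots$, according to the model
\begin{equation}\label{eq:model}
\prob(Y_i=1\mid Y_1,\ldots,Y_{i-1})=H(\alpha+\beta X_i)=H(\theta^\top Z_i).
\end{equation}
Here $H$ is the logistic or the standard normal distribution function, $\beta>0$, $\theta=(\alpha,\beta)^\top$ and $Z_i=(1,X_i)^\top$. The first input is fixed, and the later ones are given by
\begin{equation}\label{eq:design}
X_{i+1}=X_i-a_i(Y_i-q),
\end{equation}
for a target probability $q\in(0,1)$ and deterministic steps $a_i>0$. With $q=1/2$ and constant steps, this is the Bruceton design of \citet{dixon1948}, a standard method for testing the sensitivity of explosives. With decreasing steps, it is the design of \citet{robbins1951}. We assume throughout that
\begin{equation}\label{eq:steps}
a_1\geq a_2\geq\cdots,\qquad a_i\to0,\qquad \inf_i\, ia_i>0.
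\end{equation}

After the experiment, one computes the maximum likelihood estimator $\widehat\theta_n$ and the matrix
\[
\widehat J_n=\frac1n\sum_{i=1}^n w(\widehat\theta_n^\top Z_i)Z_iZ_i^\top,\qquad w=\frac{(H')^2}{H(1-H)},
\]
and sets confidence limits for quantiles, typically by Fieller's method, as if the inputs had been chosen in advance. \citet{christensen2023} justify this practice for adaptive designs whose average information converges to an invertible matrix. They also draw attention to decreasing steps, and take the Robbins--Monro design as one of their illustrations. In that design, however, $X_i$ converges to the $q$th quantile $\gamma$. The limiting information is then a multiple of $(1,\gamma)^\top(1,\gamma)$, and their Theorem~2.1 does not apply. Everything we learn about the slope comes from the vanishing fluctuations of $X_i$ around $\gamma$, and these are generated by the same noise that enters the score. This leads to the question of the present paper. Once the steps have been fixed, how large can the set of response curves be at which the usual confidence limits are asymptotically wrong?

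Earlier work concerns regular steps or convergent information. For $a_i=c/i$, \citet{major1973} and \citet{lai1979} showed that the inputs have three asymptotic regimes, depending on $c$ and the slope, and \citet{lai1979,lai1981} obtained normality of least squares slope estimates at the rate $\sqrt{\log n}$ in efficiently tuned schemes. \citet{mayer2018} treats a related linear model with slowly decreasing gains. For linear time inhomogeneous diffusions, which are continuous analogues of \eqref{eq:design}, \citet{barczy2010} give sufficient conditions for normal, Cauchy and Dickey--Fuller limits. The general theory of adaptive designs mostly asks the normalised information to stabilise, either as a matrix \citep{sweeting1980,lai1982} or in the direction of interest \citep{shen2026}. Under \eqref{eq:steps}, we shall see that the information can fail to stabilise at every slope in an interval.

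Even so, we prove that the studentised estimator is asymptotically normal at almost every slope, whatever the steps. In Section~\ref{sec:local} we show that normality at a given slope is equivalent to the convergence to zero of an explicit deterministic sequence. Section~\ref{sec:illustration} applies this criterion to the familiar step sizes, for which there is at most one exceptional slope. The main results are in Section~\ref{sec:exceptional}, where we show that the exceptional set is always Lebesgue null, that it can have Hausdorff dimension one, and where exactly its largest possible size lies on the logarithmic scale of Hausdorff measures.

\section{Local asymptotics for decreasing steps}\label{sec:local}
We write $\zeta=H^{-1}(q)$, $\gamma=(\zeta-\alpha)/\beta$ and $\sigma^2=q(1-q)$. It is convenient to measure the slope by
\[
\lambda=\beta H'(\zeta),
\]
the derivative of the response curve at $\gamma$, which is a known multiple of $\beta$. The letters $c$ and $C$ denote positive constants which may change from line to line. We use $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the Frobenius norm.

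\subsection{Linearising the design}
The natural clock of \eqref{eq:design} is $t_i=a_1+\cdots+a_{i-1}$, which tends to infinity. Put
\[
b_{ij}=a_je^{-\lambda(t_i-t_j)}\ind\{j<i\},\qquad v_i=\sum_j b_{ij}^2,\qquad s_i=e^{2\lambda t_i}v_i=\sum_{j<i}a_j^2e^{2\lambda t_j},
\]
and let $B_n=(b_{ij})_{i,j\leq n}$ and $s_\infty=\lim s_i\leq\infty$. Our results are expressed through
\begin{equation}\label{eq:kappa}
I_n(\lambda)=\sum_{i=1}^nv_i=\|B_n\|^2,\qquad
\kappa_n(\lambda)=\frac{\dd}{\dd\lambda}I_n(\lambda)^{-1/2}=I_n^{-3/2}\sum_{j<i\leq n}b_{ij}^2(t_i-t_j).
\end{equation}
The first of these plays the role of the Fisher information for $\lambda$, so the second measures how fast the standard error of the slope changes with the slope itself. From $v_{i+1}=e^{-2\lambda a_i}(v_i+a_i^2)$ we get $v_i\to0$, and monotonicity of the steps gives $v_i\geq a_i\sum_{j<i}a_je^{-2\lambda(t_i-t_j)}\geq ca_i$ for $i\geq2$. Hence $I_n\to\infty$, while $I_n=o(n)$.

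We realise the outcomes as $Y_i=\ind\{U_i\leq H(\theta^\top Z_i)\}$, with $U_1,U_2,\ldots$ independent and uniform on $[0,1]$, and set $\Falg_i=\sigma(U_1,\ldots,U_i)$. Define
\[
x_i=X_i-\gamma,\qquad \xi_i=\frac{\ind\{U_i\leq q\}-q}{\sigma},\qquad z_i=\sum_jb_{ij}\xi_j.
\]
The $\xi_i$ are i.i.d.\ with mean zero and variance one.

\begin{lemma}\label{lem:linear}
If $s_\infty=\infty$, then $\E(x_i+\sigma z_i)^2=o(v_i)$. If $s_\infty<\infty$, then $e^{\lambda t_i}x_i$ converges in $L^2$ to a variable $V$ with $\prob(V=0)=0$. In both cases, the variables $x_i^2/v_i$, $i\geq2$, are uniformly integrable.
\end{lemma}
\begin{proof} Given in the Appendix. \end{proof}

\subsection{A quadratic expansion with two rates}
The intercept and the slope need different normalisations. Let
\[
\psi_{n,i}=\begin{pmatrix}1/\sqrt n\\ x_i/(\sigma\sqrt{I_n})\end{pmatrix},\qquad
S_n=\sum_{i=1}^n\psi_{n,i}\xi_i,\qquad \Omega_n=\sum_{i=1}^n\psi_{n,i}\psi_{n,i}^\top.
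\]
We also write $K=B_n/\sqrt{I_n}$ and $\mathbf e=(1,\ldots,1)^\top/\sqrt n$, suppressing the index $n$. A limit point of a random sequence means a limit in distribution along a subsequence.

\begin{lemma}\label{lem:limits}
The sequence $(S_n,\Omega_n)$ is tight, and every limit point $(S,\Omega)$ has $\det\Omega>0$ almost surely.
\begin{enumerate}
\item[\rm(i)] If $s_\infty<\infty$, then $\kappa_n\to0$, and $S\mid\Omega\sim\mathrm N(0,\Omega)$ at every limit point.
\item[\rm(ii)] If $s_\infty=\infty$, then along any subsequence $(S_n,\Omega_n)$ has the same limit points as
\begin{equation}\label{eq:gauss}
\begin{pmatrix}\mathbf e^\top\xi\\-\xi^\top K\xi\end{pmatrix},\qquad
\begin{pmatrix}1&-\mathbf e^\top K\xi\\-\mathbf e^\top K\xi&|K\xi|^2\end{pmatrix},
\end{equation}
where $\xi$ is now a standard normal vector in $\mathbb R^n$.
\end{enumerate}
\end{lemma}
\begin{proof} Given in the Appendix. \end{proof}

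Let $\ell_n$ be the log-likelihood, and define
\[
c_0=\frac{H'(\zeta)}\sigma,\qquad N_n=c_0\begin{pmatrix}\sqrt n&\gamma\sqrt n\\0&\sigma\sqrt{I_n}\end{pmatrix},\qquad A_n(h)=\ell_n(\theta+N_n^{-1}h)-\ell_n(\theta).
\]

\begin{proposition}\label{prop:expansion}
Uniformly on compact sets, $A_n(h)=h^\top S_n-\frac12h^\top\Omega_nh+o_p(1)$. The maximum likelihood estimator exists with probability tending to one, and
\[
N_n(\widehat\theta_n-\theta)=\Omega_n^{-1}S_n+o_p(1),\qquad n\widehat J_n=N_n^\top\{\Omega_n+o_p(1)\}N_n.
\]
\end{proposition}
\begin{proof} Given in the Appendix. \end{proof}

In particular, $\widehat\theta_n$ is consistent at every $\theta$, and the slope is estimated at the rate $\sqrt{I_n}$. The matrix $\Omega_n$ may remain random and need not converge. What matters is whether its randomness becomes entangled with that of $S_n$.

\subsection{Resonant intervals}
Entanglement occurs when, for a long time, the steps shrink at the same rate as the squared distance to $\gamma$ would shrink in the absence of noise. To make this precise, let $G(t)=-\log a_i$ for $t_i\leq t<t_{i+1}$, and put
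\[
g_\lambda(t)=G(t)-2\lambda t,\qquad \I(T,\lambda)=\iint_{0<s<t<T}e^{g_\lambda(t)-g_\lambda(s)}\,\dd s\,\dd t.
\]
This is a continuous version of $I_n$. As $G$ is nondecreasing,
\begin{equation}\label{eq:lower}
\I(T,\lambda)\geq e^{-2\lambda}(T-1).
\end{equation}
A dyadic interval is an interval $[l2^k,(l+1)2^k)$ with integers $k\geq1$ and $l\geq0$.

\begin{definition}{\sc(Resonance)}.
Let $M\geq1$. The slope $\lambda$ is \emph{$M$-resonant} with a dyadic interval $D$ if
\begin{enumerate}
\item[(R1)] $g_\lambda$ varies by at most $M$ on a set $D^\circ\subset D$ with $|D^\circ|\geq0.9|D|$, and
\item[(R2)] $\I(\sup D,\lambda)\leq M|D|^2$.
\end{enumerate}
\end{definition}

Under (R1), the interval $D$ supplies information of order at least $|D|^2$. Condition (R2) says that this is not swamped by what was collected before.

\begin{lemma}\label{lem:resonance}
Suppose that $\kappa_n(\lambda)\not\to0$. Then, for some $M$, the slope $\lambda$ is $M$-resonant with arbitrarily long dyadic intervals. For each such interval of sufficiently large length $L$, there are indices $n'<n''$ with $t_{n'}\geq L/2$, $t_{n''}-t_{n'}\geq L/20$ and
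\begin{equation}\label{eq:ratio}
\log(n''/n')=2\lambda(t_{n''}-t_{n'})+O(\log L),
\end{equation}
such that $cL^2\leq I_n\leq CL^2$ and $\kappa_n\geq c$ for all $n'\leq n\leq n''$. The constants do not depend on the interval.
\end{lemma}
\begin{proof} Given in the Appendix. \end{proof}

\subsection{From the step sizes to asymptotic normality}
Write $n\widehat J_n=R_n^\top R_n$, with $R_n$ upper triangular with positive diagonal. The second coordinate of the studentised estimator $R_n(\widehat\theta_n-\theta)$ is the usual statistic for the slope,
\[
T_n=\frac{\widehat\beta_n-\beta}{\{(n\widehat J_n)^{-1}\}_{22}^{1/2}}.
\]
Fieller's limits for a quantile $\gamma'$ of the response curve are based on the pivot
\[
F_n(\gamma')=\frac{(1,\gamma')(\widehat\theta_n-\theta)}{\{(1,\gamma')(n\widehat J_n)^{-1}(1,\gamma')^\top\}^{1/2}}.
\]

\begin{theorem}\label{thm:criterion}
Under \eqref{eq:steps}, the following are equivalent:
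\begin{enumerate}
\item[\rm(a)] $R_n(\widehat\theta_n-\theta)\to_d\mathrm N(0,\Id)$;
\item[\rm(b)] $T_n\to_d\mathrm N(0,1)$;
\item[\rm(c)] $\kappa_n(\lambda)\to0$.
\end{enumerate}
When they hold, $2\{\ell_n(\widehat\theta_n)-\ell_n(\theta)\}\to_d\chi^2_2$ and $F_n(\gamma')\to_d\mathrm N(0,1)$ for every $\gamma'$. Whether or not they hold, $F_n(\gamma')=\operatorname{sign}(\gamma'-\gamma)T_n+o_p(1)$ for $\gamma'\neq\gamma$, and $\limsup\kappa_n\leq\sqrt2/3$. Along any subsequence where $\kappa_n\to\sqrt2/3$,
\begin{equation}\label{eq:df}
T_n\to_d-\int_0^1W\,\dd W\Big/\Big(\int_0^1W^2\,\dd t\Big)^{1/2},
\end{equation}
where $W$ is a standard Brownian motion.
\end{theorem}

It is a familiar principle that mixed normality goes together with information which is insensitive to local changes of the parameter \citep{sweeting1980,jeganathan1995}. In the present design the insensitivity is captured by one deterministic number, because the entries of $B_n$ all have the same sign. Our proof of sufficiency uses Gaussian integration by parts in the manner of \citet{nourdin2010}.

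\begin{proof}
Let $\Omega_n=\bar R_n^\top\bar R_n$ be the Cholesky factorisation. Since $N_n$ is upper triangular, Proposition~\ref{prop:expansion} gives $R_n(\widehat\theta_n-\theta)=\bar R_n^{-\top}S_n+o_p(1)$, and in particular
\begin{equation}\label{eq:T}
T_n=\frac{S_{n,2}-\Omega_{n,12}S_{n,1}}{(\Omega_{n,22}-\Omega_{n,12}^2)^{1/2}}+o_p(1).
\end{equation}
Up to $o_p(1)$, the likelihood ratio statistic is $S_n^\top\Omega_n^{-1}S_n$, and $F_n(\gamma')$ is $k_n^\top\Omega_n^{-1}S_n/(k_n^\top\Omega_n^{-1}k_n)^{1/2}$, where $k_n$ is the unit vector in the direction $(n^{-1/2},(\gamma'-\gamma)/(\sigma\sqrt{I_n}))^\top$. For $\gamma'\neq\gamma$ we have $k_n\to(0,\pm1)^\top$, which gives the relation between $F_n$ and $T_n$. Moreover, (a) and the two further normal and $\chi^2$ limits hold as soon as $S\mid\Omega\sim\mathrm N(0,\Omega)$ at every limit point. By Lemma~\ref{lem:limits}, this settles the case $s_\infty<\infty$, and otherwise we may take $(S_n,\Omega_n)$ to be \eqref{eq:gauss}. Clearly (a) implies (b).

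We need three facts about $K$. The row sums of $B_n$ are at most $1/\lambda$, so
\begin{equation}\label{eq:Ke}
|K\mathbf e|\leq1/(\lambda\sqrt{I_n})\to0.
\end{equation}
With $d_{ij}=\sum_{j<k<i}a_k=t_i-t_j-a_j$, we have $(B_n^2)_{ij}=b_{ij}d_{ij}$, so
\begin{equation}\label{eq:trace}
\tr(K^\top K^2)=\kappa_n+O(I_n^{-1/2}).
\end{equation}
Finally, $(B_n^3)_{ij}=b_{ij}\sum_{j<k<l<i}a_ka_l\geq\frac12b_{ij}(d_{ij}^2-a_1d_{ij})$. Therefore $\sum b_{ij}^2d_{ij}^4\leq(2\|B_n\|^3+a_1\|B_n\|^2)^2\leq CI_n^3$, and H\"older's inequality yields
\begin{equation}\label{eq:K2}
\|K^2\|^2=I_n^{-2}\sum b_{ij}^2d_{ij}^2\leq I_n^{-2}\Big(\sum b_{ij}^2d_{ij}\Big)^{2/3}\Big(\sum b_{ij}^2d_{ij}^4\Big)^{1/3}\leq C\kappa_n^{2/3}.
\end{equation}

\emph{Proof that} (c) \emph{implies} (a). Fix $h\in\mathbb R^2$ and consider the vector field $u=h_1\mathbf e-h_2K\xi$. It has divergence zero, and $u^\top\xi=h^\top S_n$ and $|u|^2=h^\top\Omega_nh$. Writing $\partial_u$ for differentiation with respect to $\xi$ in the direction $u$, we have
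\[
\partial_u(h^\top S_n)=h^\top\Omega_nh-h_2\xi^\top Ku,\qquad \partial_u\Omega_{n,12}=-\mathbf e^\top Ku,\qquad\partial_u\Omega_{n,22}=2(K\xi)^\top Ku.
\]
The $i$th entry of $Ku$ depends only on $\xi_1,\ldots,\xi_{i-1}$. Hence
\[
\E(\xi^\top Ku)^2=\E|Ku|^2=h_1^2|K\mathbf e|^2+h_2^2\|K^2\|^2\to0
\]
by \eqref{eq:Ke} and \eqref{eq:K2}. For real $r$ and smooth compactly supported $\chi$, integration by parts now gives
\[
\E\big[h^\top S_n\,e^{\ii rh^\top S_n}\chi(\Omega_n)\big]=\ii r\,\E\big[h^\top\Omega_nh\,e^{\ii rh^\top S_n}\chi(\Omega_n)\big]+o(1).
\]
Since $S_n$ is bounded in $L^2$, the identity passes to any limit point. The characteristic function $\phi$ of $h^\top S$ given $\Omega$ therefore solves $\phi'(r)=-r\,h^\top\Omega h\,\phi(r)$, so that $S\mid\Omega\sim\mathrm N(0,\Omega)$.

\emph{Proof that} (b) \emph{implies} (c). Suppose that (c) fails, and take $n',n''$ from Lemma~\ref{lem:resonance}. We first find sample sizes at which the intercept is irrelevant. By Hardy's inequality,
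\[
\sum_{n\leq n''}\frac{|B_n^\top\mathbf e|^2}n=\E\sum_{n\leq n''}\Big(\frac{z_1+\cdots+z_n}n\Big)^2\leq4I_{n''}.
\]
Thus some $n\in[n',n'']$ has $|K^\top\mathbf e|^2\leq C/\log(n''/n')$. Letting $L\to\infty$ and using \eqref{eq:ratio}, we obtain a subsequence on which $\kappa_n\geq\eta>0$ and $\Omega_{n,12}\to_p0$. Along a further subsequence $(S_n,\Omega_n)\to_d(S,\Omega)$, and $T_n\to_dS_2/\sqrt{\Omega_{22}}$ by \eqref{eq:T}.

Put $y=K\xi$. For $r>0$, integration by parts gives
\[
\E\big[S_{n,2}e^{-r\Omega_{n,22}}\big]=2r\,\E\big[y^\top Ky\,e^{-r|y|^2}\big].
\]
We have $y_1=0$ and $y_{i+1}=e^{-\lambda a_i}(y_i+a_i\xi_i/\sqrt{I_n})$, so the precision matrix of $(y_2,\ldots,y_n)$ has nonpositive entries off the diagonal. Tilting by $e^{-r|y|^2}$ adds $2r\,\Id$ to it. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse \citep[Chapter~6]{berman1994}, and $K$ has nonnegative entries. The expectation on the right is therefore nonnegative. It is also at least $\tr(K^\top K^2)-3r$, because $|y^\top Ky|\leq|y|^2$ and $\E|y|^4\leq3$. By \eqref{eq:trace},
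\[
\E\big[S_2e^{-r\Omega_{22}}\big]\geq2r\max(\eta-3r,0).
\]
If $S_2/\sqrt{\Omega_{22}}$ were standard normal, it would be integrable, and Fubini's theorem would give the contradiction
\[
0=\E\frac{S_2}{\sqrt{\Omega_{22}}}=\int_0^\infty\frac{\E[S_2e^{-r\Omega_{22}}]}{\sqrt{\pi r}}\,\dd r>0.
\]

\emph{The extreme case.} Let $\nu$ be the largest eigenvalue of $K+K^\top$, with unit eigenvector $\mathbf f$, which may be taken to have nonnegative entries. Since $\|K+K^\top\|^2=2$,
\[
6\tr(K^\top K^2)=\tr(K+K^\top)^3\leq2\nu\leq2\sqrt2.
\]
So $\limsup\kappa_n\leq\sqrt2/3$. If $\kappa_n\to\sqrt2/3$, then $\nu\to\sqrt2$ and $\|K+K^\top-\sqrt2\,\mathbf f\mathbf f^\top\|\to0$. The diagonal shows that $\max f_i\to0$, and the lower triangle shows that $K$ differs from $(\sqrt2f_if_j\ind\{j<i\})$ by $o(1)$ in norm. By \eqref{eq:Ke}, $\mathbf e^\top\mathbf f\to0$, whence $|K^\top\mathbf e|\leq\sqrt2\,\mathbf e^\top\mathbf f+o(1)\to0$. Representing the $f_i\xi_i$ as increments of $W$ over consecutive intervals of lengths $f_i^2$, we find that $(S_{n,2},\Omega_{n,22},\Omega_{n,12})$ converges in probability to $(-\sqrt2\int_0^1W\,\dd W,\,2\int_0^1W^2\,\dd t,\,0)$. Now \eqref{eq:df} follows from \eqref{eq:T}.
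\end{proof}

Condition (c) involves neither $\alpha$ nor $X_1$, and it involves $H$ and $q$ only through $\lambda$. Every step sequence thus has a well defined set of \emph{exceptional slopes},
\[
\mathcal E=\{\lambda>0:\kappa_n(\lambda)\not\to0\}.
\]
For a quantile other than $\gamma$, Fieller's one-sided limits are asymptotically correct at all confidence levels if and only if $\lambda\notin\mathcal E$.

\section{Illustration: Polynomial and harmonic steps}\label{sec:illustration}
For regular steps, the exceptional set can be located without computing $\kappa_n$.

\begin{corollary}\label{cor:regular}
If $\lambda\in\mathcal E$, then $\liminf ia_i\leq1/(2\lambda)\leq\limsup ia_i$.
\end{corollary}
\begin{proof}
Let $L\to\infty$ in Lemma~\ref{lem:resonance}. Then $n'\to\infty$, and by \eqref{eq:ratio} the average of $ia_i$ over $n'\leq i<n''$, with weights proportional to $1/i$, tends to $1/(2\lambda)$.
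\end{proof}

If $ia_i\to\infty$, as for $a_i=ai^{-s}$ with $0<s<1$, there are consequently no exceptional slopes. For harmonic steps $a_i=a/i$, the only candidate is $\lambda=1/(2a)$. Here $b_{ij}^2\sim a^2j^{-2}(j/i)^{2a\lambda}$ as $j\to\infty$, uniformly in $i>j$, and the three regimes of \citet{lai1979} appear as
\[
I_n\sim\frac{a^2\log n}{2a\lambda-1}\quad(2a\lambda>1),\qquad I_n\sim\frac{(a\log n)^2}2\quad(2a\lambda=1),\qquad I_n\asymp n^{1-2a\lambda}\quad(2a\lambda<1).
\]
In the middle case the sum in \eqref{eq:kappa} is asymptotic to $(a\log n)^3/6$, so $\kappa_n\to\sqrt2/3$ and \eqref{eq:df} holds along the whole sequence.

For example, take logistic regression and a Bruceton design which moves up or down by $a/(2i)$ after trial $i$, as in Section~3.1 of \citet{christensen2023}. The studentised estimator is asymptotically normal unless $\beta=2/a$. At that value, $-T_n$ has the Dickey--Fuller limit law, whose lower five percent point is $-1.95$ \citep{fuller1976}. A nominal $97.5\%$ lower limit for a quantile below the median then lies above the truth with limiting probability close to five percent.

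\section{The size of the exceptional set}\label{sec:exceptional}
We now allow arbitrary steps satisfying \eqref{eq:steps}. By \eqref{eq:kappa}, $\int_{\lambda_1}^{\lambda_2}\kappa_n(\lambda)\,\dd\lambda\leq I_n(\lambda_2)^{-1/2}\to0$, so few slopes are troublesome at any one large sample size. This gives no bound on $\mathcal E$, since the troublesome slopes may move with $n$. If $ia_i$ keeps sweeping through an interval, each of the corresponding slopes is passed infinitely often.

Two effects limit the damage. A long interval which is resonant with one slope supplies exponentially much information at all appreciably smaller slopes, so resonances of comparable lengths must occur in increasing order of slope. It also supplies information at larger slopes, in inverse proportion to the distance, and these contributions add up like the harmonic series. The divergence of that series is just enough. Let $\mathcal H_p$ be the Hausdorff measure with gauge $\varrho_p(r)=r(\log1/r)^p$, so that $\mathcal H_0$ is Lebesgue measure.

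\begin{theorem}\label{thm:null}
For every step sequence satisfying \eqref{eq:steps}, $\mathcal H_p(\mathcal E)=0$ for all $p<1$. In particular, for almost every $\beta>0$, and then for all $\alpha$ and $X_1$, we have $R_n(\widehat\theta_n-\theta)\to_d\mathrm N(0,\Id)$, and Fieller's limits are asymptotically correct for every quantile.
\end{theorem}

\begin{proof}
Fix an integer $M\geq1$. By Lemma~\ref{lem:resonance}, it suffices to treat the set $\mathcal E_M$ of slopes in $(0,M]$ which are $M$-resonant with arbitrarily long dyadic intervals. In this proof, constants depend only on $M$. Let $\D_k$ be the family of dyadic intervals of length $2^k$ which are $M$-resonant with some slope in $(0,M]$, and choose one such slope $\lambda_D$ for each $D\in\D_k$. By \eqref{eq:lower} and (R2),
\begin{equation}\label{eq:position}
\sup D\leq C_14^k\qquad\text{for }D\in\D_k.
\end{equation}
If $\lambda$ is also $M$-resonant with $D$, the two sets in (R1) have two common points at distance at least $|D|/2$, and hence $|\lambda-\lambda_D|\leq2M2^{-k}$. Each point of $\mathcal E_M$ lies in such a neighbourhood for infinitely many $k$. It is therefore enough to show that
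\begin{equation}\label{eq:goal}
\sum_kk^p\,2^{-k}\,\#\D_k<\infty\qquad\text{for }0\leq p<1.
\end{equation}

Let $D\in\D_k$ and $L=2^k$, and let $\I_D(\lambda)$ be the integral of $e^{g_\lambda(t)-g_\lambda(s)}$ over the pairs $s<t$ in $D$. By (R1), $\I_D(\lambda)$ is at least $e^{-M}$ times the integral of $e^{2(\lambda_D-\lambda)(t-s)}$ over the pairs $s<t$ in $D^\circ$. Cut $D$ into $P=\lceil1+L|\lambda-\lambda_D|\rceil$ equal pieces. By the Cauchy--Schwarz inequality, those pairs in $D^\circ$ which lie in a common piece have measure at least $(0.9L)^2/(2P)$, and on them the last integrand is at least $e^{-2}$. Thus
\begin{equation}\label{eq:harmonic}
\I_D(\lambda)\geq\frac{cL^2}{1+L|\lambda-\lambda_D|}\qquad\text{for all }\lambda.
\end{equation}
Taking instead $s$ in the first and $t$ in the last third of $D$, we get
\begin{equation}\label{eq:exponential}
\I_D(\lambda)\geq cL^2\exp\{\tfrac23L(\lambda_D-\lambda)\}\qquad\text{for }\lambda\leq\lambda_D.
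\end{equation}

\emph{Intervals of one length.} Consider $N$ members of $\D_k$ whose slopes lie in an interval of length $\ell$. They are disjoint, so for each member $D$, (R2) bounds the sum of $\I_{D'}(\lambda_D)$ over the earlier members $D'$ by $ML^2$. Summing over $D$ and using \eqref{eq:harmonic},
\[
\sum_{\{D,D'\}}\frac1{1+L|\lambda_D-\lambda_{D'}|}\leq CN,
\]
where the sum is over unordered pairs. Arrange the slopes as $\lambda_{(1)}\leq\cdots\leq\lambda_{(N)}$. For $1\leq j\leq N/2$ there are at least $N/2$ differences $\lambda_{(i+j)}-\lambda_{(i)}$, and their sum is at most $j\ell$. By Jensen's inequality, they contribute at least
\[
\frac{N/2}{1+2jL\ell/N}\geq\frac N{2j(1+2L\ell/N)}
\]
to the sum over pairs. Summing over $j$ gives $\log(N/2)\leq C(1+L\ell/N)$. If $k$ is large and $N\geq2^{k/2}$, this forces $k\leq CL\ell/N$. In all cases, then, for large $k$,
\begin{equation}\label{eq:onescale}
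2^{-k}N\leq2^{-k/2}+C\ell/k.
\end{equation}

\emph{Intervals of different lengths.} The bound \eqref{eq:onescale} is not summable for a fixed $\ell$, so we show that different lengths must share the available slopes. Let $m$ be large and consider $m\leq k<2m$. Discard the members of $\D_k$ with $\sup D\leq4^k/k^2$, of which there are at most $2^k/k^2$. Let $\Lambda_k$ be the convex hull of the slopes of the remaining members. Choose an integer $d\leq C\log m$ with $4^d>C_1(2m)^2$. If $D\in\D_k$ and $D'\in\D_{k'}$ both remain, where $k+d\leq k'<2m$, then $\sup D<\sup D'$ by \eqref{eq:position}. So (R2) gives $\I_D(\lambda_{D'})\leq M16^m$, and \eqref{eq:exponential} implies
\[
\lambda_D\leq\lambda_{D'}+Cm2^{-m}.
\]
As $k$ runs through one residue class modulo $d$, the nonempty intervals $\Lambda_k$ therefore follow one another from left to right, with overlaps of at most $Cm2^{-m}$. Their total length is at most $M+Cm^22^{-m}$. Adding the $d$ classes, we get $\sum_{m\leq k<2m}|\Lambda_k|\leq C\log m$. By \eqref{eq:onescale},
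\[
\sum_{m\leq k<2m}2^{-k}\,\#\D_k\leq\sum_{m\leq k<2m}\Big(\frac1{k^2}+2^{-k/2}+\frac{C|\Lambda_k|}k\Big)\leq\frac{C\log m}m.
\]
Multiplying by $(2m)^p$ and letting $m$ run through the powers of two proves \eqref{eq:goal}.
\end{proof}

The next theorem shows that the exponent one cannot be increased, even for steps which satisfy the classical conditions $\sum a_i=\infty$ and $\sum a_i^2<\infty$.

\begin{theorem}\label{thm:sharp}
Let $0<\lambda_-<\lambda_+$. There is a decreasing sequence with $c/i\leq a_i\leq C/i$ which has the following properties.
\begin{enumerate}
\item[\rm(i)] There is a dense $G_\delta$ subset $\mathcal E^*$ of $[\lambda_-,\lambda_+]$, with $\mathcal H_p(\mathcal E^*)=\infty$ for every $p>1$, such that for each $\lambda\in\mathcal E^*$ the limit \eqref{eq:df} holds along a subsequence. In particular, $\mathcal E$ has Hausdorff dimension one.
\item[\rm(ii)] For every $\lambda\in(\lambda_-,\lambda_+)$, both the constant $1$ and a $\chi_1^2$ variable are limit points of the sequence $\sum_{i\leq n}(X_i-\gamma)^2/(\sigma^2I_n)$.
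\end{enumerate}
\end{theorem}
\begin{proof} Given in the Appendix. \end{proof}

By (ii), there is no slope in $(\lambda_-,\lambda_+)$ at which a deterministic normalisation makes $\sum_{i\leq n}(X_i-\gamma)^2$ converge in distribution to a positive limit. Theorem~\ref{thm:null} nevertheless gives asymptotic normality at almost all of these slopes, while by (i) normality fails at a typical slope in the sense of Baire. We have not decided the boundary case $p=1$, and we have not treated steps with $\liminf ia_i=0$, for which the limit points of $\Omega_n$ may be singular.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:linear}}
\begin{proof}
Let $\mu(x)=H(\zeta+\beta x)-q$ and $\varepsilon_i=Y_i-q-\mu(x_i)$, so that $x_{i+1}=x_i-a_i\{\mu(x_i)+\varepsilon_i\}$. We use the classical change of variable which linearises the flow $\dot x=-\mu(x)$, namely
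\[
\varphi(x)=x\exp\int_0^x\Big(\frac\lambda{\mu(u)}-\frac1u\Big)\dd u.
\]
This function is smooth, with $\varphi(0)=0$, $\varphi'(0)=1$, $\varphi'>0$ and $\varphi'\mu=\lambda\varphi$. Since $\mu'$ is bounded and $c\leq|\mu(x)|\leq1$ for $|x|\geq1$, we have
\[
|x|\leq C|\varphi(x)|,\qquad|\varphi'-1|\leq C|\varphi|,\qquad|\varphi''|\leq C(1+|\varphi|).
\]
Gr\"onwall's inequality gives $1+|\varphi(x+u)|\leq C(1+|\varphi(x)|)$ for $|u|\leq a_1$. With $y_i=\varphi(x_i)$, Taylor's formula therefore yields
\begin{equation}\label{eq:recursion}
e^{\lambda a_i}y_{i+1}=y_i-a_i\varphi'(x_i)\varepsilon_i+r_i,\qquad|r_i|\leq Ca_i^2(1+|y_i|).
\end{equation}
Squaring, we find $\E y_{i+1}^2\leq(1-\lambda a_i)\E y_i^2+Ca_i^2$ for large $i$. Hence $\E y_i^2\to0$ and $\|r_i\|_{L^2}\leq Ca_i^2$. The variables $\eta_i=\varphi'(x_i)\varepsilon_i-\sigma\xi_i$ are martingale differences, and $\E\eta_i^2\to0$ because $\E(\varepsilon_i-\sigma\xi_i)^2\leq\E|\mu(x_i)|$. The ratio $x_i/y_i$ is bounded and tends to one in probability, so it suffices to prove all three assertions with $y_i$ in place of $x_i$.

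Suppose that $s_\infty=\infty$. Solving \eqref{eq:recursion}, we have
\[
y_i+\sigma z_i=e^{-\lambda t_i}y_1-\sum_jb_{ij}\eta_j+\sum_jb_{ij}r_j/a_j.
\]
For any $N$ and $u>0$, splitting according to whether $e^{-\lambda(t_i-t_j)}$ is at least $u$ or not gives
\[
\sum_{N\leq j<i}a_jb_{ij}\leq v_i/u+Ca_Nu,
\]
where we used $\sum_{j\leq k}a_je^{\lambda t_j}\leq Ce^{\lambda t_k}$. With $u=(v_i/a_N)^{1/2}$, it follows that
\[
\|y_i+\sigma z_i\|_{L^2}\leq C_Ne^{-\lambda t_i}+\Big(\sup_{j\geq N}\|\eta_j\|_{L^2}+C\sqrt{a_N}\Big)\sqrt{v_i}.
\]
As $e^{-2\lambda t_i}=v_i/s_i=o(v_i)$ and $N$ is arbitrary, the left side is $o(\sqrt{v_i})$. Uniform integrability follows from $\E z_i^4\leq Cv_i^2$.

Suppose that $s_\infty<\infty$, and let $V_i=e^{\lambda t_i}y_i$ and $\rho_i^2=s_\infty-s_i$. By \eqref{eq:recursion}, $V_{j+1}-V_j=-a_je^{\lambda t_j}(\sigma\xi_j+\eta_j)+e^{\lambda t_j}r_j$, and $\sum_{j\geq i}e^{\lambda t_j}\|r_j\|_{L^2}\leq C\rho_i^2$. So $V_i$ has a limit $V$ in $L^2$, which also gives uniform integrability, and
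\[
(V_i-V)/\rho_i=\Xi_i+o_p(1),\qquad\Xi_i=\frac\sigma{\rho_i}\sum_{j\geq i}a_je^{\lambda t_j}\xi_j.
\]
The variable $\Xi_i$ is independent of $\Falg_{i-1}$, and has mean zero, variance $\sigma^2$ and a bounded fourth moment. By the Paley--Zygmund inequality, there is a $\delta>0$ such that $\prob(|\Xi_i-u|\leq\delta)\leq1-\delta$ for all $i$ and $u$. Since $V_i$ is $\Falg_{i-1}$-measurable, every $A\in\bigcup_k\Falg_k$ satisfies
\[
\prob(A,\,V=0)\leq\limsup_i\prob(A,\,|\Xi_i-V_i/\rho_i|\leq\delta)\leq(1-\delta)\prob(A).
\]
Approximating the event $\{V=0\}$ by such events shows that it has probability zero.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:limits}}
\begin{proof}
Tightness follows from $\E|S_n|^2=\E\tr\Omega_n=O(1)$. For $0\leq j<n$, let $\mathbf f^{(j)}$ be the unit vector proportional to $(e^{-\lambda t_i}\ind\{i>j\})_{i\leq n}$. We claim that, for large $n$ and all $j$,
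\begin{equation}\label{eq:angle}
(\mathbf e^\top\mathbf f^{(j)})^2\leq1-c.
\end{equation}
For $j\geq n/4$, the Cauchy--Schwarz inequality gives the bound $3/4$. For $j<n/4$, the entries with $n/4<i\leq n/2$ exceed those with $i>3n/4$ by a factor of at least $e^{\lambda na_n/4}\geq1+c$. In one of these two blocks, all entries thus differ from $n^{-1/2}$ by at least $cn^{-1/2}$. So $|\mathbf f^{(j)}-\mathbf e|\geq c$, and \eqref{eq:angle} follows because $\mathbf e^\top\mathbf f^{(j)}\geq0$.

(i) Here $I_n\sim s_\infty\sum_{i\leq n}e^{-2\lambda t_i}$. For fixed $N$, the Cauchy--Schwarz inequality gives $t_n\leq t_N+C(s_\infty-s_N)^{1/2}\sqrt{I_n}$, and so $\kappa_n\leq t_n/\sqrt{I_n}\to0$. With $\mathbf f=\mathbf f^{(0)}$ and $\bar V=V/(\sigma\sqrt{s_\infty})$, Lemma~\ref{lem:linear} gives
\[
S_n=\begin{pmatrix}\mathbf e^\top\xi\\ \bar V\mathbf f^\top\xi\end{pmatrix}+o_p(1),\qquad
\Omega_n=\begin{pmatrix}1&\bar V\mathbf e^\top\mathbf f\\ \bar V\mathbf e^\top\mathbf f&\bar V^2\end{pmatrix}+o_p(1).
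\]
For the first relation, replace $e^{\lambda t_i}x_i$ by the predictable variable $e^{\lambda t_k}x_k$ for $i\geq k$, bound the error in $L^2$ by orthogonality, and let $n$ and then $k$ tend to infinity. As $\max f_i\to0$, the pair $(\mathbf e^\top\xi,\mathbf f^\top\xi)$ is asymptotically normal along any subsequence where $\mathbf e^\top\mathbf f$ converges. It is asymptotically independent of each $\Falg_k$, and hence of $V$. This proves conditional normality, and $\det\Omega>0$ follows from \eqref{eq:angle} and $V\neq0$.

(ii) By Lemma~\ref{lem:linear} and the predictability of $x_i+\sigma z_i$, the pair $(S_n,\Omega_n)$ differs by $o_p(1)$ from \eqref{eq:gauss} evaluated at the original variables $\xi_i$. We use the following invariance principle \citep{rotar1979,mossel2010}. Let $Q_n$ be multilinear polynomials of degree at most two whose squared coefficients have a bounded sum. Suppose that the sum of the squared coefficients of the monomials containing any one variable tends to zero, uniformly over the variables. Then $\E\exp\{\ii Q_n(\xi)\}$ changes by $o(1)$ when bounded i.i.d.\ standardised variables are replaced by standard normal ones.

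The squared row norms of $K$ are $v_i/I_n$, which tend to zero uniformly. With $w_j=a_j^2e^{2\lambda t_j}$, the squared norm of column $j$ is
\[
w_j\sum_{j<i\leq n}e^{-2\lambda t_i}\Big/\sum_{i\leq n}s_ie^{-2\lambda t_i}.
\]
This tends to zero for fixed $j$, since $s_i\to\infty$ and $I_n\to\infty$. It is also at most $w_j/s_{j+1}$, which tends to zero as $j\to\infty$ because $\liminf_jw_{j-k}/w_j\geq1$ for each fixed $k$. So the column norms tend to zero uniformly, and the same is then true of the entries of $K^\top\mathbf e$ and the column norms of $K^\top K$. In particular, the diagonal part of $|K\xi|^2$ tends to one in $L^2$ under either law of $\xi$. The invariance principle applies to every linear combination of the remaining terms in \eqref{eq:gauss}, which proves the assertion about limit points.

Every nonzero column of $K$ is proportional to some $\mathbf f^{(j)}$, so $\|(\Id-\mathbf e\mathbf e^\top)K\|^2\geq c$ by \eqref{eq:angle}. The determinant of the matrix in \eqref{eq:gauss} is $|(\Id-\mathbf e\mathbf e^\top)K\xi|^2$. This is a combination of independent $\chi_1^2$ variables with nonnegative weights of sum at least $c$, so its Laplace transform at $r$ is at most $(1+2cr)^{-1/2}$. No limit point can have an atom at zero.
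\end{proof}

\subsection*{Proof of Proposition~\ref{prop:expansion}}
\begin{proof}
Write $\psi_i=\psi_{n,i}$. The uniform integrability in Lemma~\ref{lem:linear}, together with $v_i\to0$ and $I_n\to\infty$, gives $\sum_i\E|\psi_i|^2=O(1)$ and $\sum_i\E|\psi_i|^2\ind\{|\psi_i|>\delta\}\to0$ for each $\delta>0$. Hence $\max_i|\psi_i|\to_p0$. It also gives
\begin{equation}\label{eq:omega}
\sum_{i\leq n}\E\,|\psi_i|^2|\omega(x_i)|\to0
\end{equation}
for every bounded continuous function $\omega$ with $\omega(0)=0$.

Let $l(y,u)=y\log H(u)+(1-y)\log\{1-H(u)\}$ and $u_i=\zeta+\beta x_i$, so that
\[
A_n(h)=\sum_i\{l(Y_i,u_i+h^\top\psi_i/c_0)-l(Y_i,u_i)\}.
\]
For both links, $l$ is concave in $u$, and $l''$ and $w$ are bounded and uniformly continuous. The variables $l'(Y_i,u_i)-c_0\xi_i$ are martingale differences whose conditional variances have the form $\omega(x_i)$ required in \eqref{eq:omega}. So the gradient of $A_n$ at zero is $S_n+o_p(1)$. Next, $l''(Y_i,u_i)$ has conditional mean $-w(u_i)$, and $w(\zeta)=c_0^2$. Each entry of the martingale $\sum_i\psi_i\psi_i^\top\{l''(Y_i,u_i)+w(u_i)\}$ has predictable variation at most $C\sum_i|\psi_i|^4=o_p(1)$, and is $o_p(1)$ by Lenglart's inequality. By \eqref{eq:omega} and uniform continuity, the Hessian of $A_n$ is therefore $-\Omega_n+o_p(1)$, uniformly on compact sets. This proves the expansion.

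By Lemma~\ref{lem:limits}, $\Omega_n^{-1}$ and $\Omega_n^{-1}S_n$ are tight. With probability tending to one, $A_n$ is thus larger at $\Omega_n^{-1}S_n$ than anywhere on a sphere of given radius around that point, and by concavity its maximum is attained inside the sphere \citep[as in][]{hjort1993}. Finally, $N_n^{-\top}n\widehat J_nN_n^{-1}=c_0^{-2}\sum_iw(\widehat\theta_n^\top Z_i)\psi_i\psi_i^\top$. Since $\max_i|\widehat\theta_n^\top Z_i-u_i|\to_p0$, this equals $\Omega_n+o_p(1)$ by \eqref{eq:omega}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:resonance}}
\begin{proof}
We suppress $\lambda$, and let $\I_1(T)$ be defined like $\I(T)$, with an extra factor $t-s$ in the integrand. For $j<i$, the cell $[t_j,t_{j+1})\times[t_i,t_{i+1})$ has area $a_ia_j$. On it, $e^{g(t)-g(s)}$ is comparable to $b_{ij}^2/(a_ia_j)$, and the mean of $t-s$ lies between $(t_i-t_j)/2$ and $t_i-t_j$. Each diagonal triangle contributes at most a constant times as much as a neighbouring cell. Hence, for $n\geq2$,
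\begin{equation}\label{eq:compare}
\I(t_{n+1})\asymp I_n,\qquad\I_1(t_{n+1})\asymp\kappa_nI_n^{3/2}.
\end{equation}
By assumption, there are therefore $\eta>0$ and arbitrarily large $T$ with $\I_1(T)\geq\eta\,\I(T)^{3/2}$. Fix such a $T$, write $\I=\I(T)$, and let
\[
P(r)=\int_0^re^{-g},\qquad Q(r)=\int_r^Te^{g}.
\]
Then $\I_1(T)=\int_0^TPQ\,\dd r$, and $\I=\int Q\,\dd P$ is the area under the decreasing curve $r\mapsto(P(r),Q(r))$. In particular, $PQ\leq\I$.

The ratio $P/Q$ increases from zero to infinity. For $k\in\mathbb Z$, let $\Delta_k$ be the interval on which $4^k\leq P/Q\leq4^{k+1}$, and let $m_k$ be the maximum of $PQ$ there, attained at $r_k$. The rectangle $[P(r_k)/2,P(r_k)]\times[Q(r_k)/2,Q(r_k)]$ lies under the curve and has area $m_k/4$. On it, the ratio of the coordinates lies between $4^{k-1/2}$ and $4^{k+3/2}$, so the rectangles with $k$ of a given parity do not overlap. Thus $\sum_km_k\leq8\I$, and
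\[
\eta\,\I^{3/2}\leq\sum_km_k|\Delta_k|\leq8\I\max_k|\Delta_k|.
\]
Some $\Delta_k=[r',r'']$ consequently has length at least $\eta\sqrt\I/8$, and contains a dyadic interval $D$ of length at least $\eta\sqrt\I/32$. This length tends to infinity with $T$, and (R2) holds with the constant $M_0=(32/\eta)^2$. Moreover, $P(r'')^2\leq4^{k+1}\I$ and $Q(r')^2\leq4^{-k}\I$, so
\[
\int_De^{-g}\int_De^{g}\leq P(r'')Q(r')\leq2\I\leq2M_0|D|^2.
\]
Let $\bar g$ be the mean of $g$ on $D$. The means of $e^{g-\bar g}$ and $e^{\bar g-g}$ are at least one by Jensen's inequality, so each is at most $2M_0$. By Markov's inequality, $|g-\bar g|\leq\log(40M_0)$ on nine tenths of $D$. This is (R1).

Now let $D=[\tau,\tau+L)$ be any long $M$-resonant interval. The set $D^\circ$ meets each of $[\tau,\tau+L/6]$ and $[\tau+L/3,\tau+L/2]$ in measure at least $L/15$. For $T$ in the right half of $D$, it follows that $cL^2\leq\I(T)\leq ML^2$ and $\I_1(T)\geq cL^3$. Choose points $s\in[\tau+0.55L,\tau+0.7L]$ and $t\in[\tau+0.8L,\tau+0.95L]$ of $D^\circ$, and define $n'$ and $n''$ by $t_{n'}\leq s<t_{n'+1}$ and $t_{n''}\leq t<t_{n''+1}$. In view of \eqref{eq:compare}, only \eqref{eq:ratio} remains to be proved. For $i\in\{n',n''\}$, \eqref{eq:steps}, \eqref{eq:lower} and (R2) give $c\leq ia_i\leq t_{i+1}\leq CL^2$. Hence
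\[
\log(n''/n')=G(t)-G(s)+O(\log L)=2\lambda(t-s)+O(\log L),
\]
where the last step is (R1).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
We construct a continuous piecewise linear function $\Gamma$, with $\Gamma(0)=0$ and derivative in $[2\lambda_-,2\lambda_+]$, and define the steps recursively by $a_i=e^{-\Gamma(t_i)}$. They decrease, and
\[
\frac1{a_{i+1}}-\frac1{a_i}=\frac{e^{\Gamma(t_i+a_i)-\Gamma(t_i)}-1}{a_i}
\]
lies between two positive constants, so $a_i\asymp1/i$. For $\lambda\in[\lambda_-,\lambda_+]$, the function $f(t)=\Gamma(t)-2\lambda t$ is $2\lambda_+$-Lipschitz, and
\begin{equation}\label{eq:riemann}
b_{ij}^2=a_ia_je^{f(t_i)-f(t_j)}\qquad(j<i).
\end{equation}

The construction proceeds in stages. Stage $m$ begins at time $\tau_m$, with $\tau_1=0$. Given a large number $L_m$, put
\[
\delta_m=\frac{m\log L_m}{L_m},\qquad r_m=\frac1{mL_m},\qquad\Pi_m=\prod_{k\leq m}\frac{2\delta_k}{r_k}=\prod_{k\leq m}2k^2\log L_k.
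\]
With $r_0=\lambda_+-\lambda_-$, we take $L_m$ so large that $\log L_m\geq m(\tau_m+2)$, $\delta_m\leq r_{m-1}/4$ and $\Pi_m\leq(\log L_m)^{1+1/m}$. The first requirement makes $e^{C\tau_m}=L_m^{o(1)}$ and $2r_m\leq\delta_m$. The stage has one piece for each grid point $\lambda_-+l\delta_m\leq\lambda_+$, $l=0,1,\ldots$. Piece $l$ is the interval $[\tau_m+lL_m,\tau_m+(l+1)L_m]$, and on it $\Gamma'=2(\lambda_-+l\delta_m)$. The last piece ends at $\tau_{m+1}$. Let $O_m$ be the set of $\lambda\in[\lambda_-,\lambda_+]$ at distance less than $r_m$ from a grid point, and let $\mathcal E^*=\limsup_mO_m$. By Baire's theorem, this is a dense $G_\delta$ set. We drop the index $m$ where convenient.

\emph{The Dickey--Fuller limit.} Suppose that $\lambda\in O_m$ is within $r_m$ of grid point $l$. Let $T$ be the end of piece $l$, and let $t_n\leq T<t_{n+1}$. On this piece $f$ varies by at most $2/m$. By \eqref{eq:riemann}, the pairs with $t_j\geq T-L$ contribute $\{1+o(1)\}L^2/2$ to $I_n$, and $\{1+o(1)\}L^3/6$ to the sum in \eqref{eq:kappa}, as $m\to\infty$. The other pairs contribute to $I_n$ at most a constant times the integral of $e^{f(t)-f(s)}$ over $0<s<t<T$, $s<T-L$.

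For $k<l$, we have $f'\leq-(l-k)\delta$ from time $\tau$ to the end of piece $k$. The integral over $s\in[\tau,t]$ is thus at most $1/\{(l-k)\delta\}$ when $t$ is in piece $k$. When $t$ is in piece $l$, the integral over $s\in[\tau,T-L]$ is at most $e^2/\delta$. Since $l\leq CL$, the part with $s\geq\tau$ is at most $CL\log L/\delta=CL^2/m$. The part with $s<\tau$ is at most $L^{1+o(1)}$, because $\int_\tau^Te^{f(t)-f(\tau)}\dd t\leq1/\delta+e^2L$. Hence $I_n\sim L^2/2$ and $\kappa_n\geq\sqrt2/3-o(1)$. By Theorem~\ref{thm:criterion}, \eqref{eq:df} holds along a subsequence for every $\lambda\in\mathcal E^*$.

\emph{The size of $\mathcal E^*$.} Let $\mathcal C_0=[\lambda_-,\lambda_+]$. Let $\mathcal C_m$ consist of those closed intervals of length $r_m$, centred at grid points of stage $m$, which are contained in $\mathcal C_{m-1}$. Each interval of $\mathcal C_{m-1}$ contains at least $r_{m-1}/(2\delta_m)$ of them. Dividing mass equally at each stage produces a probability measure on $\bigcap_m\mathcal C_m\subset\mathcal E^*$, which gives each interval of $\mathcal C_m$ mass at most $r_m\Pi_m/r_0$. An interval of length $r\in[r_m,r_{m-1})$ meets at most $2+r/\delta_m$ intervals of $\mathcal C_m$. For $p>1$ and large $m$, its mass is therefore at most
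\[
\frac2{r_0}(r_m\Pi_m+r\Pi_{m-1})\leq\frac4{r_0}\varrho_p(r).
\]
The mass distribution principle \citep[Chapter~4]{falconer2003} gives $\mathcal H_p(\mathcal E^*)>0$. Since this holds for all $p>1$, these measures are all infinite.

\emph{Proof of} (ii). Fix $\lambda\in(\lambda_-,\lambda_+)$. On the first piece of each stage $f'$ is a fixed negative constant, and $|f(\tau)|\leq C\tau=o(L)$. So $s_\infty=\sum_ja_je^{-f(t_j)}=\infty$, and by Lemma~\ref{lem:limits} it suffices to study $|K\xi|^2$ for normal $\xi$.

First let $t_n\leq\tau+L<t_{n+1}$. Then $I_n\geq cL$, and \eqref{eq:riemann} gives $v_j/a_j\leq L^{o(1)}$ for all $j\leq n$. For $j<i$, entries $i$ and $j$ of $B_n\xi$ have covariance $b_{ij}v_j/a_j$. Hence the variance of $|B_n\xi|^2$ is at most $L^{o(1)}I_n=o(I_n^2)$, and $|K\xi|^2\to_p1$.

Next let $T=\tau_{m+1}\leq CL^2$ and $t_n\leq T<t_{n+1}$. The function $f$ is convex on $[\tau,T]$, and $f'\geq c$ on the last piece. With $\Phi=f(T)-\min_{[\tau,T]}f$, we have $I_n\geq ce^\Phi$. If $s<t\leq T$ lie on the same side of $T-L/2$, convexity gives $f(t)-f(s)\leq\Phi-cL+C\tau$, so such pairs contribute $o(I_n)$. The remaining block of $B_n$, where $t_j<T-L/2<t_i$, has rank one. Hence $|K\xi|^2\to_d\chi_1^2$.
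\end{proof}

\end{document}
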